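# A Leave-One-Out Proof of the Approximation Guarantee for Kernel Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, elementary proof of the dimension-independent guarantee of Bhat, Farias and Moallemi (2012) for the regularized smoothed approximate linear program. The original proof controls constraint violations through McDiarmid's inequality, symmetrization and the contraction principle for Rademacher averages. We use none of these. A leave-one-out argument, based on the fact that a satisfied constraint incurs no penalty, reduces the problem to ordinary sample averages. The only concentration result we quote is Hoeffding's lemma for one bounded random variable. The proof recovers the full theorem, with a smaller sample size and no dependence on the bound on the offset.

## 1. Introduction

When a Markov decision process (MDP) is too large to solve exactly, one can fit an approximate cost-to-go function by imposing Bellman's inequalities at a sample of states. In the smoothed approximate linear program of Desai et al. (2012), these inequalities may be violated at a price. Bhat et al. (2012) let the weights of this program range over a ball in a Hilbert space. Their main theorem shows that the sampled solution competes with the best approximation in the ball, at a sample size that does not involve the dimension.[^1]

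The difficulty is that the solution depends on the sample, so its violations on the sample may understate its violations elsewhere. Three lines of work address difficulties of this kind.

**Rademacher complexity.** Bhat et al. (2012) concentrate the largest understatement about its mean with McDiarmid's inequality. They then introduce a second sample and random signs, remove the positive part using the contraction results in Bartlett and Mendelson (2002), and bound the Rademacher complexity of a linear class. Hoeffding's inequality handles the comparison function. The simplest earlier route we know is the textbook form of this argument (Shalev-Shwartz and Ben-David, 2014, Chapter 26), which has the same steps.

**Stability.** Strong convexity limits the effect of any one sample on the solution (Bousquet and Elisseeff, 2002). The program considered here has a piecewise linear objective and may have many optimal solutions, so this method does not apply directly.

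**Leave-one-out arguments.** Adding a constraint that is already satisfied does not change a solution. This classical principle underlies results of Vapnik and Chervonenkis (1974), Gärtner and Welzl (2001), and Calafiore and Campi (2005), and we borrow it from them. Closest to our setting, Campi and Garatti (2021) bound the probability of violation for programs with penalized slacks, and Raginsky and Recht (2026) bound the leave-one-out hinge loss of hard-margin classifiers. We need a high-probability bound on the *size* of the violations, valid for every optimal solution. To get it, we apply the principle to a suitably chosen witness that the sample is misleading, rather than to the solution of the program.

The contributions are the following:

- **A comparison inequality.** Lemma 2 passes directly from the deviations of the positive parts of a class of functions to the deviations of the functions themselves. Its proof sorts the class and deletes one sample point. We have not seen this inequality elsewhere.

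- **A simpler proof at full strength.** After Lemma 2, a Hoeffding-type bound for a single sample average is all the probability that remains. Every step other than Hoeffding's lemma is proved here, including the dynamic programming estimates that the original proof imports.

Section 2 sets up the program. Section 3 states and proves the guarantee, and Section 4 concludes. Appendix A proves the bound for a single average.

[^1]: Theorem numbers and comparisons refer to the manuscript of October 20, 2012. There is also a journal version (Bhat et al., 2023), whose proof we have not examined.

## 2. Formulation

### 2.1. Preliminaries

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, costs $g_{x,a}$, and discount factor $\alpha\in(0,1)$. Write $\mathsf E_{x,a}$ for expectation over the next state $X'$ when action $a$ is taken in state $x$. The Bellman operator is
$$(TJ)(x)\triangleq\min_{a\in\mathcal A}\big\{g_{x,a}+\alpha\mathsf E_{x,a}[J(X')]\big\}.$$
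Fix an optimal policy $\mu^*$, with cost vector $g^*$ and transition matrix $P$. The optimal cost-to-go function satisfies $J^*=TJ^*=g^*+\alpha PJ^*$.

Let $\nu$ be a probability distribution on $\mathcal S$, and let $\Psi\triangleq\{\psi\in\mathbb R^{\mathcal S}:\psi\ge\mathbf 1\}$. For $\psi\in\Psi$, set
$$\|J\|_{1,\nu}\triangleq\nu^\top|J|,\qquad \|J\|_{\infty,1/\psi}\triangleq\max_x\frac{|J(x)|}{\psi(x)},\qquad \beta(\psi)\triangleq\max_{x,a}\frac{\mathsf E_{x,a}[\psi(X')]}{\psi(x)}.$$
We write $f^+\triangleq\max(f,0)$ and $f^-\triangleq\max(-f,0)$, so that $f^+=f+f^-$.

### 2.2. The Idealized Program

Let $\Phi$ map $\mathcal S$ into a real Hilbert space $\mathcal H$, and let $K\triangleq\max_x\|\Phi(x)\|$. Given $C,B\ge0$, the admissible approximations are
$$\mathcal J\triangleq\big\{x\mapsto\langle\Phi(x),\mathbf z\rangle+b\ :\ \|\mathbf z\|\le C,\ |b|\le B\big\}.$$
States $X_1,\dots,X_N$ are drawn independently from the distribution $\pi=\pi_{\mu^*,\nu}$ given by
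$$\pi^\top\triangleq(1-\alpha)\nu^\top(I-\alpha P)^{-1}.$$
Their empirical distribution is $\hat\pi$. Program (17) of Bhat et al. (2012) is
$$
\begin{array}{ll}
\text{maximize}&\displaystyle\nu^\top J-\frac{2}{1-\alpha}\,\frac1N\sum_{i=1}^N s_i\\[2mm]
\text{subject to}&J(X_i)\le (TJ)(X_i)+s_i,\quad s_i\ge0,\quad i=1,\dots,N,\\
&J\in\mathcal J.
\end{array}\tag{1}
$$

## 3. Approximation Guarantees

### 3.1. Overview

Define the *residual* and the *slack* of $J$ by
$$r_J\triangleq J-g^*-\alpha PJ,\qquad s_J\triangleq(J-TJ)^+.$$
Since $TJ\le g^*+\alpha PJ$, we have $s_J\ge r_J^+$. For a real- or vector-valued function $f$ on $\mathcal S$, define the sampling error
$$Df\triangleq\sum_{x\in\mathcal S}\pi(x)f(x)-\frac1N\sum_{i=1}^Nf(X_i).$$
The map $D$ is linear and vanishes on constants. The notation $Df^\pm$ means $D(f^\pm)$.

The main task is to bound $Dr_J^+$ for all $J\in\mathcal J$ at once. Bounding $Dr_J$ is easy, because $r_J$ is affine in the weights. The two differ by $Dr_J^-$. We will select a function on which the sample is misleading in such a way that this difference has nonpositive mean and can be discarded.

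### 3.2. The Approximation Guarantee

Let $R\triangleq(1+\alpha)CK+\|g\|_\infty$.

**Theorem 1.** *Let $\epsilon>0$ and $\delta\in(0,1)$, and suppose that*
$$N\ge\frac{2R^2\ln(4/\delta)}{\epsilon^2}.\tag{2}$$
*With probability at least $1-\delta$, every optimal solution $\hat J$ of (1) satisfies*
$$\|J^*-\hat J\|_{1,\nu}\le\inf_{J\in\mathcal J,\ \psi\in\Psi}\|J^*-J\|_{\infty,1/\psi}\left(\nu^\top\psi+\frac{2(\pi^\top\psi)(\alpha\beta(\psi)+1)}{1-\alpha}\right)+\frac{4\epsilon}{1-\alpha}.\tag{3}$$

Two remarks relate this to the original statement.

1. *Full strength.* Theorem 1 of Bhat et al. (2012) asserts (3) with probability at least $1-\delta-\delta^4$ when $N\ge\Xi^2/\epsilon^2$, where
$$\Xi\triangleq\big(4CK(1+\alpha)+4B(1-\alpha)+2\|g\|_\infty\big)\Big(1+\sqrt{\tfrac12\ln(1/\delta)}\Big).$$
Because $\Xi^2\ge4R^2\big(1+\tfrac12\ln(1/\delta)\big)\ge2R^2\ln(4/\delta)$, their hypothesis implies (2). Their theorem therefore follows.

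2. *The offset.* The bound $B$ appears neither in (2) nor in the proof. The result also holds when the offset $b$ is unconstrained.

### 3.3. Proof of Theorem 1

#### 3.3.1. Uniform Concentration Bounds

The first lemma concerns one fixed function. It is a form of Hoeffding's inequality in Hilbert space, and Appendix A gives the short proof.

**Lemma 1.** *Let $u$ map $\mathcal S$ into a real Hilbert space, with $\|u(x)\|\le c$ for all $x$. For any event $\mathcal E$ of probability $p>0$,*
$$\mathsf E\big[\,\|Du\|\ \big|\ \mathcal E\,\big]\le c\sqrt{\frac{2\ln(2/p)}{N}}.$$

The second lemma is the central step.

**Lemma 2.** *Let $\mathcal F\subset\mathbb R^{\mathcal S}$, and let $\mathcal E$ be the event that $Df^+>\epsilon$ for some $f\in\mathcal F$. If $\mathsf P(\mathcal E)>0$, then*
$$\epsilon\le\mathsf E\Big[\sup_{f\in\mathcal F}Df\ \Big|\ \mathcal E\Big].$$

**Proof.** There are finitely many possible samples, so some finite subset of $\mathcal F$ defines the same event $\mathcal E$. Fix a list of this subset in nonincreasing order of $\pi^\top f^-$.

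Call a listed function $f$ a *witness* if $Df^+>\epsilon$, that is, if
$$\sum_{j=1}^Nf^+(X_j)<N(\pi^\top f^+-\epsilon).$$
Call it an *$i$-witness* if this inequality holds with the term $j=i$ deleted from the left side. Let $\hat f$ be the first witness in the list and $f_i$ the first $i$-witness, each taken to be the zero function if none exists. We claim that, for each $i$,
$$\mathsf E\big[\hat f^-(X_i)\big]\ \ge\ \mathsf E\big[f_i^-(X_i)\big]\ =\ \mathsf E\big[\pi^\top f_i^-\big]\ \ge\ \mathsf E\big[\pi^\top\hat f^-\big].\tag{4}$$

Reading from right to left:

- Every witness is an $i$-witness, so the order of the list gives $\pi^\top f_i^-\ge\pi^\top\hat f^-$. This also holds when there is no witness, since then $\hat f=0$.
- The equality holds because $f_i$ is independent of $X_i$.
- If $f_i^-(X_i)>0$, then the deleted term $f_i^+(X_i)$ is zero, so $f_i$ is a witness. No earlier function is even an $i$-witness, so $\hat f=f_i$. Hence $\hat f^-(X_i)\ge f_i^-(X_i)$ in all cases.

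Averaging (4) over $i$ gives $\mathsf E[D\hat f^-]\le0$. Now $D\hat f^+>\epsilon$ on $\mathcal E$, and $\hat f=0$ off $\mathcal E$. Therefore
$$\epsilon\,\mathsf P(\mathcal E)\le\mathsf E[D\hat f^+]=\mathsf E[D\hat f]+\mathsf E[D\hat f^-]\le\mathsf E\Big[\mathbf 1_{\mathcal E}\sup_{f\in\mathcal F}Df\Big].\qquad\blacksquare$$

The two lemmas give the sampling estimates we need.

**Theorem 2.** *Assume (2), and fix $J_0\in\mathcal J$. Each of the following events has probability at most $\delta/2$:*
$$\mathcal E_1\triangleq\{Dr_J^+>\epsilon\text{ for some }J\in\mathcal J\},\qquad \mathcal E_2\triangleq\{Ds_{J_0}<-\epsilon\}.$$

**Proof.** Let $v(x,a)\triangleq\Phi(x)-\alpha\mathsf E_{x,a}[\Phi(X')]$, which has norm at most $(1+\alpha)K$, and let $v^*(x)\triangleq v(x,\mu^*(x))$. If $J\in\mathcal J$ has parameters $(\mathbf z,b)$, then
$$J(x)-g_{x,a}-\alpha\mathsf E_{x,a}[J(X')]=\langle v(x,a),\mathbf z\rangle-g_{x,a}+(1-\alpha)b.\tag{5}$$
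An event of probability zero needs no argument, so in each case assume the probability is positive.

Taking $a=\mu^*(x)$ in (5) gives $Dr_J=\langle Dv^*,\mathbf z\rangle-Dg^*$. Lemma 2, applied to $\{r_J:J\in\mathcal J\}$, yields
$$\epsilon\le\mathsf E\big[\,C\|Dv^*\|+|Dg^*|\ \big|\ \mathcal E_1\big].$$

Next, $s_J(x)$ is the positive part of the maximum of (5) over $a$. So if $b_0$ is the offset of $J_0$, the function $u\triangleq s_{J_0}-(1-\alpha)b_0^+$ satisfies $|u|\le R$. Since $Du=Ds_{J_0}$,
$$\epsilon\le\mathsf E\big[\,|Du|\ \big|\ \mathcal E_2\big].$$

In both cases Lemma 1 gives $\epsilon\le R\sqrt{2\ln(2/p)/N}$, where $p$ is the probability of the event. By (2), this forces $p\le\delta/2$. $\blacksquare$

#### 3.3.2. From Concentration to the Guarantee

The remaining estimates are essentially those of Desai et al. (2012), and we derive them directly.

Since $r_J=(I-\alpha P)(J-J^*)$, we have $J-J^*=(I-\alpha P)^{-1}r_J$. The matrix $(I-\alpha P)^{-1}=\sum_{t\ge0}\alpha^tP^t$ is nonnegative, so the definition of $\pi$ gives
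$$(1-\alpha)\nu^\top(J-J^*)=\pi^\top r_J,\qquad(1-\alpha)\|J-J^*\|_{1,\nu}\le\pi^\top|r_J|.\tag{6}$$
For a given $J$, the best slacks in (1) are $s_i=s_J(X_i)$. By the identity in (6), solving (1) is therefore the same as minimizing $2\hat\pi^\top s_J-\pi^\top r_J$ over $\mathcal J$.

Fix $J_0\in\mathcal J$ and $\psi\in\Psi$. By Theorem 2, with probability at least $1-\delta$ neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. In that case every optimal $\hat J$ satisfies
$$
\begin{aligned}
(1-\alpha)\|J^*-\hat J\|_{1,\nu}
&\le2\pi^\top r_{\hat J}^+-\pi^\top r_{\hat J}&&\text{by (6) and }|r|=2r^+-r,\\
&\le2\hat\pi^\top s_{\hat J}-\pi^\top r_{\hat J}+2\epsilon&&\text{as }\mathcal E_1\text{ fails and }r_{\hat J}^+\le s_{\hat J},\\
&\le2\hat\pi^\top s_{J_0}-\pi^\top r_{J_0}+2\epsilon&&\text{by optimality,}\\
&\le2\pi^\top s_{J_0}-\pi^\top r_{J_0}+4\epsilon&&\text{as }\mathcal E_2\text{ fails.}
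\end{aligned}
$$
Let $d\triangleq\|J^*-J_0\|_{\infty,1/\psi}$, so that $|J^*-J_0|\le d\psi$. By (6), $-\pi^\top r_{J_0}\le(1-\alpha)d\,\nu^\top\psi$. Also, since $J^*=TJ^*$,
$$s_{J_0}(x)\le|J_0-J^*|(x)+\alpha\max_a\mathsf E_{x,a}\big[|J^*-J_0|(X')\big]\le d\big(1+\alpha\beta(\psi)\big)\psi(x).$$
Substituting these two bounds, we find that with probability at least $1-\delta$, every optimal $\hat J$ satisfies
$$\|J^*-\hat J\|_{1,\nu}\le d\left(\nu^\top\psi+\frac{2(\pi^\top\psi)(\alpha\beta(\psi)+1)}{1-\alpha}\right)+\frac{4\epsilon}{1-\alpha}.\tag{7}$$

Finally, choose a deterministic sequence of pairs $(J_0,\psi)$ along which the right side of (7) decreases to its infimum. The events that (7) fails for some optimal solution form an increasing sequence, and each has probability at most $\delta$. Their union is the event that (3) fails for some optimal solution, which therefore has probability at most $\delta$. $\blacksquare$

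## 4. Conclusions

The guarantee of Bhat et al. (2012) follows from one leave-one-out comparison and one bound on a sample average. The simplification comes from using a property specific to the slack penalty, namely that it vanishes on satisfied constraints, in place of the general theory of Lipschitz losses. Two limitations suggest further work:

- *Other penalties.* Lemma 2 is proved only for the positive part. It would be useful to know which other penalties admit an equally direct comparison.

- *The sampling distribution.* Like the original theorem, Theorem 1 assumes samples from $\pi_{\mu^*,\nu}$, which depends on an optimal policy. Lemmas 1 and 2 hold for any distribution, and the assumption enters only through (6).

## A. Proof of Lemma 1

We use the hyperbolic cosine method of Pinelis (1994); see also Kallenberg and Sztencel (1991). Hoeffding's lemma (Hoeffding, 1963) states that a real random variable $\eta$ with $|\eta|\le\lambda$ satisfies $\mathsf E\,e^{\pm(\eta-\mathsf E\eta)}\le e^{\lambda^2/2}$.

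**Proof of Lemma 1.** By scaling, take $c=1$. Let $\lambda\triangleq\mathsf E[\,\|Du\|\mid\mathcal E\,]$, which we may assume is positive. Let $U\triangleq\lambda u(X)$ with $X\sim\pi$, and let $m\triangleq\mathsf EU$.

Given a fixed vector $w$, write $w-m=t\theta$ with $t\ge0$ and $\|\theta\|=1$. Let $\eta\in\{-\lambda,\lambda\}$ be a random variable with $\mathsf E[\eta\mid U]=\langle\theta,U\rangle$. Then
$$\|w+U-m\|^2\le t^2+2t\langle\theta,U\rangle+\lambda^2=\mathsf E\big[(t+\eta)^2\mid U\big].$$
The function $y\mapsto\cosh\sqrt y=\sum_ky^k/(2k)!$ is increasing and convex for $y\ge0$. Jensen's inequality, Hoeffding's lemma and the identity $t+\mathsf E\eta=\langle\theta,w\rangle$ give, in turn,
$$\mathsf E\cosh\|w+U-m\|\le\mathsf E\cosh(t+\eta)\le e^{\lambda^2/2}\cosh(t+\mathsf E\eta)\le e^{\lambda^2/2}\cosh\|w\|.$$
Apply this conditionally to each of the $N$ independent terms $\lambda u(X_i)-m$, whose sum is $-\lambda N\,Du$. The result is $\mathsf E\cosh(\lambda N\|Du\|)\le e^{N\lambda^2/2}$. By Jensen's inequality conditional on $\mathcal E$,
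$$p\,e^{N\lambda^2}\le\mathsf E\big[\mathbf 1_{\mathcal E}\,e^{\lambda N\|Du\|}\big]\le2e^{N\lambda^2/2}.$$
Hence $\lambda^2\le2\ln(2/p)/N$. $\blacksquare$
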